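# Inpainting via Universal Shearlet Systems as the Dimension Grows

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the largest cube that can be inpainted by $\ell^1$ minimization with universal shearlets depends on the dimension $D$. The image is a filtered hyperplane singularity with constant amplitude near the mask. Sides are measured in shearlet lengths, $D$ is large, and the scale tends to infinity first. We assume a regular scaling sequence, an angular window that vanishes like $\exp(-x^{-\gamma})$, and two conditions on the radial window which we verify for explicit examples. For the coordinate hyperplane, the critical side has order $(\log D)^{1+1/\gamma}$. For most slopes in $[-\frac14,\frac14]^{D-1}$ at each fine scale, it has order $D^{(\gamma+1)/(3\gamma+2)}$. When $\gamma=1$, these orders are $(\log D)^2$ and $D^{2/5}$.

**Keywords** Inpainting · $\ell^1$ Minimization · Shearlets · High dimension · Uncertainty principle

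**Mathematics Subject Classification** 42C40 · 42C15 · 94A12

## 1 Introduction

Inpainting seeks the values of a signal on a region where they were not recorded. A standard method selects, among all signals that fit the data, one whose frame coefficients have least $\ell^1$ norm. King, Kutyniok and Zhuang [12] analyzed this method for a line singularity crossed by a missing strip. Genzel and Kutyniok [5] treated universal shearlets, whose length at scale $j$ is $2^{-\alpha_jj}$. Later work covers curved edges [8] and simultaneous separation of texture [2]. In all these results the gap is asymptotically shorter than a shearlet.

Amiri and Kamyabi-Gol [1] passed to $\mathbb R^D$. Their Theorem 3 states that the coordinate hyperplane is recovered when the cross-section of a box mask has volume $o(2^{-((D-1)\alpha_j+\varepsilon)j})$. They expect a weaker form of this condition to be necessary. Their setting raises a question that has no planar counterpart: *does the dimension help or hinder inpainting, and by how much?*

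We show that it helps, by an amount that depends strongly on the orientation of the singularity. Measure the half-side of a cube in units of $2^{-\alpha_jj}$. Under assumptions (W1)–(W3) and (3) below, for an amplitude that is constant near the mask, and for large $D$, Theorems 1 and 2 give the following critical values.

| Hyperplane | Critical half-side | Case $\gamma=1$ |
|---|---|---|
| $x_D=0$ | $\asymp(\log D)^{1+1/\gamma}$ | $(\log D)^2$ |
| typical slope in $[-\frac14,\frac14]^{D-1}$ | $\asymp D^{(\gamma+1)/(3\gamma+2)}$ | $D^{2/5}$ |

Below the critical value, the error decays faster than every power of $2^{-j}$. Above it, the error is at least a $D$-dependent fraction of the coefficient mass in the mask. For boxes with half-sides at least one, recovery needs only a bound on the volume, as in [1]. To our knowledge, neither the growth with $D$ nor the role of orientation has been studied.

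The coordinate hyperplane occupies one shear per scale, while a typical hyperplane occupies $2^{D-1}$. Thus the less sparse signal is recovered across much larger gaps. The reason lies in the signs of its coefficients. A perturbation confined to a cube of half-side $h$ loses a fraction of order $h^{-2}$ of its correlation with these signs in each typical coordinate. It must also leak into other shears, by an amount $\exp(-\Theta(h^{\gamma/(\gamma+1)}))$. The threshold is reached when $D/h^2\asymp h^{\gamma/(\gamma+1)}$.

For Gaussian measurements, Genzel, Kutyniok and März [6] showed that signs and frame geometry matter beyond sparsity. Concentration of band-limited functions, which also enters our proof, is related to $L^1$ recovery in [3, 10] and is studied in growing dimension in [14].

Section 2 gives an error estimate that uses signs. Section 3 describes the frame and the model. Section 4 contains the estimates at a single scale, and Section 5 states and proves the main theorems.

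## 2 Abstract Model and an Error Estimate with Signs

Let $\Psi=(\psi_\lambda)$ be a Parseval frame for $\mathcal H=\mathcal H_K\oplus\mathcal H_M$. Write $u_\lambda=\langle u,\psi_\lambda\rangle$ and $\|u\|_{1,\Psi}=\sum|u_\lambda|$. Given $f$ with $\|f\|_{1,\Psi}<\infty$, the inpainting algorithm returns any

$$f^\star\in\operatorname{argmin}\{\|x\|_{1,\Psi}:\ x-f\in\mathcal H_M\}.\tag{1}$$

Minimizers exist by weak compactness and Fatou's lemma. The next statement is a form of the usual subgradient argument; compare [4].

**Proposition 1** *Let $\Lambda^0\subset\Lambda$ be index sets and let $\sigma_\lambda\in[-1,1]$ for $\lambda\in\Lambda$. Suppose that, for some $\eta>0$, every $u\in\mathcal H_M$ with $\|u\|_{1,\Psi}<\infty$ satisfies*

$$\sum_{\Lambda^c}|u_\lambda|-\Big|\sum_\Lambda\sigma_\lambda u_\lambda\Big|-2\sum_{\Lambda\setminus\Lambda^0}|u_\lambda|\ge\eta\|u\|_{1,\Psi}.\tag{2}$$

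*Then*

$$\eta\|f^\star-f\|_{1,\Psi}\le2\sum_{\Lambda^c}|f_\lambda|+\sum_{\Lambda^0}\big(|f_\lambda|-\sigma_\lambda\operatorname{Re}f_\lambda\big).$$

*Proof* Put $u=f^\star-f$. The differences $|f_\lambda+u_\lambda|-|f_\lambda|$ have a nonpositive sum. They are bounded below by

- $|u_\lambda|-2|f_\lambda|$ on $\Lambda^c$,
- $\sigma_\lambda\operatorname{Re}u_\lambda-(|f_\lambda|-\sigma_\lambda\operatorname{Re}f_\lambda)$ on $\Lambda^0$,
- $\sigma_\lambda\operatorname{Re}u_\lambda-2|u_\lambda|$ on $\Lambda\setminus\Lambda^0$.

Add these bounds and apply (2). □

## 3 Universal Shearlet Systems and the Image Model

Put $n=D-1$, $x=(x',x_D)$, $e(t)=e^{2\pi\mathrm it}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The Fourier multiplier with symbol $\mathsf m$ is written $\operatorname{Op}(\mathsf m)$.

Constants $c,C>0$ depend only on the windows, and **never on $D$**. Constants $c_D,C_D$ may depend on everything except the scale and the slope. The symbol $\varepsilon_j$ denotes a quantity that is $O(2^{-Nj})$ for every $N$, with constants of this second kind.

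### 3.1 The $D$-dimensional Systems

As in [1], a low-pass window $\hat\phi$ defines

$$\hat\Phi(\xi)=\prod_{m=1}^D\hat\phi(\xi_m),\qquad W(\xi)=\big(\hat\Phi^2(\xi/4)-\hat\Phi^2(\xi)\big)^{1/2}.$$

Put $\omega(\tau)=W(0,\dots,0,\tau)$. For $\nu=-1,0,1$, define real, even, nonzero functions $g_\nu$ by $\hat g_\nu(\tau)=\omega(4^\nu\tau)\omega(\tau)$. We fix $\gamma>0$, set $\mu=\gamma/(\gamma+1)$, and make the following assumptions.

**(W1)** The angular window $v$ is smooth, is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_lv(x-l)^2=1$. Moreover, $\log(1/v(x))\asymp(1-|x|)^{-\gamma}$ for $\frac12\le|x|<1$.

**(W2)** The function $\hat\phi$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-\frac1{16},\frac1{16}]$, and is supported in the open interval $(-\frac18,\frac18)$. The function $W$ is smooth.

**(W3)** The number of zeros of each $g_\nu$ in a unit interval is uniformly bounded.

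**Lemma 1** *Let $\vartheta_\gamma$ be the smooth function that equals $0$ on $(-\infty,0]$, equals $\pi/2$ on $[1,\infty)$, and has derivative proportional to $\exp(-(x(1-x))^{-\gamma})$ on $(0,1)$. Then*

$$v(x)=\cos\vartheta_\gamma(|x|),\qquad\hat\phi(\tau)=\cos\vartheta_1\big(20(|\tau|-\tfrac1{16})\big)$$

*satisfy* (W1)–(W3) *in every dimension.*

*Proof* The identity $\vartheta_\gamma(1-x)=\frac\pi2-\vartheta_\gamma(x)$ gives (W1). For $|\xi|_\infty>\frac18$ we have $W=\hat\Phi(\xi/4)$. For $|\xi|_\infty<\frac14$ we have $W^2=1-\prod\hat\phi^2(\xi_m)$, and each derivative of this function is $O(W^{2-\epsilon})$ for every $\epsilon>0$. Hence $W$ is smooth.

For (W3) we use a saddle-point calculation, as in [11]. The functions $\hat g_{\pm1}$ and $\hat g_0'$ are finite sums of affine copies, on disjoint intervals, of $Q=\sin2\vartheta_1$ and $Q=\vartheta_1'\sin2\vartheta_1$ respectively. In both cases $Q(1-x)=Q(x)$, and $Q$ extends holomorphically to the triangle with vertices $0,1,(1+\mathrm i)/2$. There $Q(x)\sim cx^2e^{-a/x}$ as $x\to0$, with $a=1$ or $2$. By Cauchy's theorem,

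$$\int_0^1Q(x)e^{\mathrm ixz}dx=A(z)+e^{\mathrm iz}\overline{A(\bar z)},\qquad A(z)=\int_0^{(1+\mathrm i)/2}Q(x)e^{\mathrm ixz}dx.$$

Substitute $x=e^{\mathrm i\pi/4}\varrho\sqrt{a/z}$. Laplace's method gives a nonzero constant $c_*$ such that

$$A(z+\zeta)\sim c_*z^{-7/4}\exp\big(-2e^{-\mathrm i\pi/4}\sqrt{az}\big)\qquad(z\to+\infty),$$

locally uniformly in $\zeta\in\mathbb C$.

Thus $g_\nu(z+\zeta)$ is a finite sum of terms $A_r(z)e(\tau_r\zeta)(1+o(1))$, with distinct $\tau_r$ and nonzero $A_r(z)$. Divide by $\max_r|A_r(z)|$. Every sequence $z\to\infty$ then has a subsequence along which the quotient tends to a nonzero exponential sum. Hurwitz's theorem bounds the number of zeros in $|\zeta|\le1$. □

Let $(\alpha_j)$ be a scaling sequence: $\alpha_0=0$, and $j\alpha_j$ is an integer not exceeding $2j-1$ for $j\ge1$. Put $a_j=2^{\alpha_jj}$ and $L_j=4^j/a_j$. We assume

$$0<\liminf\alpha_j\le\limsup\alpha_j<2,\qquad a_{j+1}/a_j\in\{1,2,4\}.\tag{3}$$

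This holds for $\alpha_j=\lfloor\alpha j\rfloor/j$ with any $0<\alpha<2$.

The universal shearlet system $\Psi$ of [1] is a Parseval frame for $L^2(\mathbb R^D)$ [1, Theorem 2]; see also [7]. It contains the integer translates of $\Phi$. For each scale $i\ge0$ and each pair $\pm\ell\in\mathbb Z^D$ with $|\ell|_\infty=L_i$, it also contains translates of a function whose Fourier transform is a multiple of

$$W(4^{-i}\xi)\sum_\pm\prod_{m=1}^Dv\big(\pm L_i\xi_m/|\xi|_\infty-\ell_m\big).\tag{4}$$

The multiple is at most $1$, and the translations form a sublattice of $2^{-n}4^{-i}\mathbb Z^D$. We do not use smoothness of (4) across the boundaries of the pyramids.

Call an element *regular* if $\ell=(l,L_i)$ with $|l|_\infty\le L_i/2-1$, and *residual* otherwise. On the cone $|\xi'|_\infty\le|\xi_D|/2$ we have $W(\xi)=\omega(\xi_D)$. Therefore the regular elements are

$$(a_i^n4^i)^{1/2}\psi_l(a_ix'-k,\,4^ix_D-\kappa),\qquad(k,\kappa)\in\mathbb Z^n\times\mathbb Z,$$

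where

$$\hat\psi_l(\eta,\tau)=\omega(\tau)V(\eta/\tau-l),\qquad V(x)=\prod_mv(x_m).$$

Each $\psi_l$ is real and even.

**Lemma 2**

(a) *We have $\|\psi_\lambda\|_{L^1}\le C_D$ for all $\lambda$. Hence $\|u\|_{L^1}\le C_D\|u\|_{1,\Psi}$.*

(b) *Let $\hat u_j$ be smooth and vanish for $|\xi|_\infty<4^{j-2}$. Suppose that, outside the cone $|\xi'|_\infty\le0.3|\xi_D|$, each derivative of $\hat u_j$ is $O(|\xi|^{-N})$ for every $N$, uniformly in $j$. Then the residual coefficients of $u_j$ have $\ell^1$ norm $\varepsilon_j$.*

*Proof* (a) Suppose $\ell_d=L_i$, and substitute $\xi=a_i(\tau\ell+\eta)$ with $\eta_d=0$. Then (4) becomes a continuous function $\mathsf m$ supported in a fixed ball. On each of $2D$ polyhedral cones it agrees with a smooth function whose derivatives are bounded uniformly in $i$ and $\ell$.

Thus $\mathsf m$ and $\nabla\mathsf m$ are sums of uniformly smooth bumps multiplied by indicators of half-spaces. These indicators are $L^p$ multipliers for $1<p<\infty$. Hence $\langle x\rangle\check{\mathsf m}$ is bounded in $L^p$, and Hölder's inequality with $p'>D$ bounds $\|\check{\mathsf m}\|_{L^1}$.

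(b) Only scales $i\ge j-1$ contribute. For large $i$, the residual spectra avoid the cone $|\xi'|_\infty\le0.4|\xi_D|$. After multiplying $\hat u_j$ by a smooth cutoff equal to one on these spectra, we obtain a function of $L^1$ norm $O(2^{-Ni})$. By (a) and the Plancherel–Pólya inequality, $\sum_{\text{scale }i}|\psi_\lambda(x)|\le C_D2^{C_Di}$ for all $x$. Now sum over $i$. □

### 3.2 The Model and Its Coefficients

Let $w\in C_c^\infty(\mathbb R^n)$ equal $1$ near the origin, and let $\theta\in\Theta=[-\frac14,\frac14]^n$. The image is the hyperplane $x_D+\theta\cdot x'=0$, weighted by $w$ and filtered at scale $j$:

$$\hat f_j(\xi)=\hat w(\xi'-\theta\xi_D)\,W(4^{-j}\xi).$$

For $\theta=0$ this is the model of [1]. Given half-sides $h_1,\dots,h_n$, the mask is

$$\mathcal M_j=\{x:\ |x_m|\le h_m2^{-\alpha_jj},\ m=1,\dots,n\},\qquad\mathcal H_M=L^2(\mathcal M_j).$$

For $i=j+\nu$ with $|\nu|\le1$, write $L_i\theta=l^i+s^i$, where $l^i\in\mathbb Z^n$ and $s^i\in[0,1)^n$. If $\theta$ is uniform in $\Theta$ and $j$ is large, each $s^i$ is uniform in $[0,1)^n$.

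At scale $i$ we use the coordinates $y=a_ix'$ and $t=4^ix_D+l^i\cdot y$. The hyperplane becomes $t+s^i\cdot y=0$. We relabel the regular elements as

$$\psi^i_{l,k,\kappa}=(a_i^n4^i)^{1/2}\psi_l(y-k,t-\kappa).$$

For large $j$, all labels with $|l|_\infty\le L_i/8$ occur.

Fix a smooth even $\chi$ with values in $[0,1]$, equal to $1$ on $\operatorname{supp}\omega$, and supported in $\{\frac1{32}\le|\tau|\le\tau_1\}$ for some $\tau_1<\frac12$. Put $K_l=\operatorname{Op}(\chi(\tau)V(\eta/\tau-l))$. Given $u$, express $(a_i^n4^i)^{-1/2}u$ in the coordinates $(y,t)$ and apply $\operatorname{Op}(\omega(\tau))$. Calling the result $F^i$, we have

$$\langle u,\psi^i_{l,k,\kappa}\rangle=K_lF^i(k,\kappa).\tag{5}$$

If $F(y,t)=p(y)g_\nu(t+s\cdot y)$, then

$$K_lF(k,t)=\iint\hat g_\nu(\tau)\hat p(\zeta)V(s-l+\zeta/\tau)\,e\big(\zeta\cdot k+\tau(t+s\cdot k)\big)\,d\zeta\,d\tau.\tag{6}$$

Let the cluster $\Lambda_j$ consist of the labels with $|i-j|\le1$ and $l\in\{0,1\}^n$. Let $\Lambda_j^0$ be its part with $|k|\le a_j^{1/2}$. Put

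$$\beta_i=2^ia_i^{-n/2},\qquad c^\circ_\lambda=\beta_iV(s^i-l)\,g_\nu(\kappa+s^i\cdot k).$$

**Lemma 3** *The coefficients $c_\lambda=\langle f_j,\psi_\lambda\rangle$ are summable, and*

$$\sum_{\Lambda_j^c}|c_\lambda|+\sum_{\Lambda_j^0}|c_\lambda-c^\circ_\lambda|=\varepsilon_j.$$

*If $u$ is supported in $\mathcal M_j$, then $\sum_{\Lambda_j\setminus\Lambda_j^0}|u_\lambda|\le\varepsilon_j\|u\|_{L^1}$.*

*Proof* Lemma 2(b) handles the residual elements. Regular coefficients vanish unless $|i-j|\le1$. At these scales they are given by (6) with $p=\beta_iw(\cdot/a_i)$. Writing $s=s^i$ and $z=\kappa+s\cdot k$, we get

$$c_\lambda=\beta_i\iint\hat g_\nu(\tau)\hat w(\zeta)V\Big(s-l+\frac\zeta{a_i\tau}\Big)e(\zeta\cdot k/a_i+\tau z)\,d\zeta\,d\tau.$$

These coefficients are summable by integration by parts. If $l\notin\{0,1\}^n$, then $V$ vanishes to infinite order at $s-l$, and we obtain $|c_\lambda|\le\varepsilon_j\langle k/a_i\rangle^{-D}\langle z\rangle^{-2}$.

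On $\Lambda_j^0$, expand $V$ at $s-l$ to order $N$. The constant term gives $c^\circ_\lambda$. The other terms contain derivatives of $w$ at $k/a_i$, and these vanish for large $j$. The remainder is $O(\beta_ia_i^{-N}\langle z\rangle^{-2})$. Summation proves the displayed estimate.

The last assertion follows from the rapid decay of $\psi_l$, since $y$ is bounded on the mask. □

In particular, the cluster coefficients located in a fixed box mask have total size of order $\beta_j$.

## 4 Estimates at a Single Scale

Let $X$ be the space of functions in $L^1(\mathbb R)$ with spectrum in $\operatorname{supp}\omega$, and write $\|\cdot\|$ for its $L^1$ norm. Since $\tau_1<\frac12$, the sampling theorem and Bernstein's inequality give, for $G\in X$ and $x\in\mathbb R$,

$$\sum_\kappa|G(\kappa+x)|\asymp\|G\|\asymp\sum_\kappa\sup_{[\kappa,\kappa+1]}|G|,\qquad\|G'\|\le\pi\|G\|.\tag{7}$$

For an integrable $X$-valued function $F(y,\cdot)$ of any number of tangential variables, define

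$$N_l(F)=\sum_k\|K_lF(k,\cdot)\|,\qquad I_sF(z)=\int F(y,z-s\cdot y)\,dy,$$

and put $B(s)=\prod_m(v(s_m)+v(s_m-1))$. Note that $B\ge1$ on $[0,1]^n$.

Below we construct a rapidly decreasing sequence $\rho_l\in[0,1]$ with $\rho_l=1$ for $-1\le l\le2$. For vectors $l$, put $\rho_l=\prod\rho_{l_m}$. We write

$$\operatorname{In}(F)=\sum_{l\in\{0,1\}^n}N_l(F),\qquad\operatorname{Out}(F)=\sum_{l\notin\{0,1\}^n}\rho_lN_l(F),\qquad\operatorname{All}=\operatorname{In}+\operatorname{Out}.$$

### 4.1 One Tangential Variable

Take $n=1$ in this subsection. A shear followed by sampling in $y$ shows that $N_l(F)\asymp\|K_lF\|_{L^1(\mathbb R^2)}$, uniformly in $l$.

Fix a smooth probability density $b$ supported in $[-\frac1{20},\frac1{20}]$, so that $\hat b\ne0$ on $[-3,3]$. Write $F^b$ for the convolution of $F$ with $b$ in $y$. The kernel of $\operatorname{Op}(\hat b(\eta))K_l$ has an $L^1$ norm that decreases rapidly in $l$. For $l\notin[-1,2]$, let $\rho_l$ be the minimum of this norm and $1$.

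We have $F=\sum_lK_l^2F$. Also, $K_0$ and $K_1$ have spectra in $|\eta|<1$, where we can divide by $\hat b$. Consequently,

$$c\operatorname{In}(F)\le\|F^b\|_{L^1}\le C\operatorname{All}(F).\tag{8}$$

Finally, fix a closed interval $J\subset(0,1)$ of positive length on which $v'<0$. On $J$ we also have $v'(s-1)>0$.

**Lemma 4** *Let $F$ vanish for $|y|>h$, where $h\ge1$.*

(a) *For all $\varsigma\in\mathbb R$ and $l\in\mathbb Z$, we have $v(\varsigma-l)\|I_\varsigma F\|\le N_l(F)$. In particular, $B(s)\|I_sF\|\le\operatorname{In}(F)$.*

(b) $\operatorname{In}(F)\le e^{Ch}\operatorname{Out}(F)$.

(c) *If $s\in J$, then $B(s)\|I_sF\|\le(1-ch^{-2})\operatorname{All}(F)$.*

(d) *If $h\ge C$ and $0\le s\le h^{\mu-1}$, then $B(s)\|I_sF\|\le\frac12\operatorname{In}(F)+e^{Ch^\mu}\operatorname{Out}(F)$.*

*Proof* (a) For $|\varsigma-l|\le1$, Poisson summation gives

$$\sum_kK_lF(k,z-\varsigma k)=v(\varsigma-l)\,I_\varsigma F(z).\tag{9}$$

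Indeed, the Fourier transform of the left side is $\sum_r\hat F(\varsigma\tau+r,\tau)v(\varsigma-l+r/\tau)$. The terms with $r\ne0$ vanish because $|r/\tau|>2$. This proves (a).

(b) Fix a Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$ and $\operatorname{supp}\hat\varphi\subset[-2,2]$. Let $G$ be the convolution of $F^b$ with $\varphi$ in $y$. The arguments for (8) give

$$\operatorname{In}(F)\le C\|G\|_{L^1},\qquad\|F^b-G\|_{L^1}\le C\operatorname{Out}(F).$$

We use Kovrijkine's form of the Logvinenko–Sereda theorem [13]. If $S\subset\mathbb R$ fills at least half of every interval of length $a\ge1$, then a function in $L^1(\mathbb R)$ with spectrum in $[-2,2]$ has norm at most $e^{Ca}$ times its norm on $S$. Apply this to $G(\cdot,t)$ with $S=\{|y|>2h\}$, where $F^b=0$, and integrate in $t$.

(c) Put $\Gamma(\varsigma)=I_\varsigma F^b$. We have $\partial_\varsigma I_\varsigma F=-I_\varsigma(y\,\partial_tF)$, so (7) and (8) give

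$$\|\Gamma^{(q)}(\varsigma)\|\le C(2\pi h)^q\operatorname{All}(F)\qquad(q\ge0).\tag{10}$$

For $|\varsigma|\le2$ we have $I_\varsigma F=\operatorname{Op}(\chi(\tau)/\hat b(\varsigma\tau))\Gamma(\varsigma)$, and these multipliers form a smooth family of bounded operators. Hence $\|\partial_\varsigma^2I_\varsigma F\|\le Ch^2\operatorname{All}(F)$.

Put $v_0=v(s)$ and $v_1=v(s-1)$. For small $\epsilon>0$, consider the two slopes

$$s_0=s-\epsilon v_1,\qquad s_1=s+\epsilon v_0.$$

Their mean with weights $v_0,v_1$ is $s$. Taylor's formula therefore gives

$$\|B(s)I_sF-v_0I_{s_0}F-v_1I_{s_1}F\|\le C\epsilon^2h^2\operatorname{All}(F).$$

On the other hand, $v(s_l-l)\ge v_l+c\epsilon$ for $l=0,1$. By (a), $v_l\|I_{s_l}F\|\le(1-c\epsilon)N_l(F)$. Thus

$$B(s)\|I_sF\|\le(1-c\epsilon+C\epsilon^2h^2)\operatorname{All}(F).$$

Take $\epsilon$ to be a small multiple of $h^{-2}$.

(d) Put $d=h^{\mu-1}\le\frac14$, so that $d^{-\gamma}=hd=h^\mu$. For $\varsigma\in[-2d,-d]$, part (a) and (W1) give

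$$\|\Gamma(\varsigma)\|\le\|I_\varsigma F\|\le e^{Ch^\mu}N_{-1}(F).$$

Interpolate $\Gamma$ at the $q$ nodes $-d-rd/q$, $0\le r<q$. At $s\in[0,d]$, the absolute values of the Lagrange polynomials have sum at most $(6e)^q$. The remainder formula and (10) give

$$\|\Gamma(s)\|\le(6e)^qe^{Ch^\mu}N_{-1}(F)+C\big(6\pi e\,h^\mu/q\big)^q\operatorname{All}(F).$$

We also have $B(s)\|I_sF\|\le C\|\Gamma(s)\|$. Take $q=\lceil C_1h^\mu\rceil$ with $C_1$ large. □

### 4.2 Many Tangential Variables

Let $F$ be supported in $\prod_{m=1}^n[-h_m,h_m]\times\mathbb R$, with all $h_m\ge1$. Applying Lemma 4(b) in one variable gives

$$\operatorname{In}(F)\le e^{C\min_mh_m}\operatorname{Out}(F).\tag{11}$$

Let $H$ be large and let $s\in[0,1)^n$. An *edge block* is a set of $\lceil C_2H\rceil$ coordinates $m$ with $h_m\le H$ and $s_m\le H^{\mu-1}$. Here $C_2$ is a sufficiently large constant.

**Proposition 2** *If there is an edge block, then*

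$$B(s)\|I_sF\|\le\exp\Big(CH^\mu-c\sum_{m:\,s_m\in J}h_m^{-2}\Big)\operatorname{Out}(F).\tag{12}$$

*If there are $T\ge1$ disjoint edge blocks, then*

$$B(s)\|I_sF\|\le T^{-1}e^{CH^\mu}\operatorname{Out}(F).\tag{13}$$

*Proof* For a set $S$ of coordinates, call a weight $\mathsf w\ge0$ on $\mathbb Z^S$ *admissible* if

$$B(s)\|I_sF\|\le\sum_l\mathsf w(l)N_l(F)$$

for all functions of these variables supported in the corresponding box.

Admissible weights can be composed. Suppose $\mathsf w$ is admissible for $S$ and, for each $l$, $\mathsf w_l$ is admissible for a disjoint set $S'$. Then $\mathsf w(l)\mathsf w_l(l')$ is admissible for $S\cup S'$. To see this, apply the first inequality to $I_{s'}F$ and the second to each $K_lF(k,\cdot)$. The operators in different variables commute and preserve the supports in the remaining variables.

Go through the coordinates of an edge block in order. Use Lemma 4(d) up to and including the first coordinate with $l_m\notin\{0,1\}$, and use Lemma 4(a) afterwards. For functions of the block variables this gives

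$$B(s)\|I_sF\|\le2^{-C_2H}\operatorname{In}(F)+e^{CH^\mu}\operatorname{Out}(F).$$

By (11), the first term is at most $\operatorname{Out}(F)$ when $C_2$ is large. Hence the weight that equals $e^{CH^\mu}\rho_l$ when some $l_m\notin\{0,1\}$, and zero otherwise, is admissible for the block.

For (12), compose this weight with Lemma 4(c) where $s_m\in J$, and with Lemma 4(a) elsewhere. For (13), use Lemma 4(a) in all coordinates outside the block. The weights obtained from different blocks have disjoint supports, so we may add the $T$ inequalities. □

### 4.3 Averaging the Signs

Let $g$ be one of the $g_\nu$, and put $\sigma=\operatorname{sgn}g$. The behavior of the $\ell^1$ norm on the cluster is governed, to first order, by

$$\mathcal S(F)=\sum_{l\in\{0,1\}^n}\sum_{k,\kappa}\sigma(\kappa+s\cdot k)K_lF(k,\kappa),\qquad\mathcal Z(F)=\sum_{l\in\{0,1\}^n}\ \sum_{g(\kappa+s\cdot k)=0}|K_lF(k,\kappa)|.$$

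For most slopes, the sum over $\kappa$ can be replaced by an integral. Put $M=\lceil n^{1/(2+\mu/2)}\rceil$, so that $n^{1/(2+\mu)}=o(M)$ and $M^2=o(n)$.

**Proposition 3** *For large $n$ there is a set $\mathcal G\subset(0,1)^n$ of measure at least $1-\exp(-n^c)$ such that, for every $s\in\mathcal G$ and every $F\in L^1(\mathbb R^n;X)$,*

$$\Big|\mathcal S(F)-B(s)\int\sigma\,I_sF\Big|+\mathcal Z(F)\le\frac{CM^2}n\operatorname{Out}(F)+Ce^{-cM}\operatorname{All}(F).$$

*Proof* Put $\delta=e^{-M^2}$, $R=\delta^{-2}$ and $\Delta=(5/4)^M$. Choose a smooth $1$-periodic function $\varpi$ with values in $[0,1]$, such that $\varpi(\frac12)=1$ and $\varpi(x)=0$ when $\operatorname{dist}(x,\mathbb Z)\le\tau_1$. Set

$$\varpi_{r,m}(\tau)=\varpi\big((\tau-r)s_m-\tau/2\big).$$

Let $\mathcal G$ consist of the slopes with the following two properties.

- **(G1)** $\operatorname{dist}(\sum_{m\le M}s_mk_m,\mathbb Z)>2\delta$ for all $k\in\mathbb Z^M$ with $0<|k|_\infty\le2\Delta$.
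- **(G2)** $n^{-1}\sum_m\varpi_{r,m}(\tau)\ge c$ for all $|\tau|\le\frac12$ and all integers $1\le|r|\le3R$.

The probability that (G1) fails is at most $4\delta(4\Delta+1)^M\le e^{-M^2/2}$.

The expectation of $\varpi_{r,m}(\tau)$ is bounded below uniformly. For $|r|\ge2$, its argument covers a full period as $s_m$ varies. For $|r|=1$, its value at $s_m=\frac12$ is one and its derivative in $s_m$ is bounded. The functions $\varpi_{r,m}$ are also uniformly Lipschitz in $\tau$. Hoeffding's inequality on a fixed finite net shows that (G2) fails with probability at most $CRe^{-cn}$. Since $\log R=o(n)$, the set $\mathcal G$ has the stated measure.

*Step 1: lattice points near the zeros.* Call $(k,\kappa)$ *exceptional* if $\kappa+s\cdot k$ lies within $\delta$ of a zero of $g$. We claim that

$$\sum_{l\in\{0,1\}^n}\ \sum_{(k,\kappa)\text{ exceptional}}|K_lF(k,\kappa)|\le Ce^{-cM}\operatorname{All}(F).\tag{14}$$

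In one variable, let $G_{l,l'}$ be the Schwartz kernel with symbol $\chi(\tau)v(\eta/\tau-l)v(\eta/\tau-l')$. The sampling theorem gives, for $l=0,1$,

$$K_lF(y,\cdot)=\sum_{l'=-1}^2\sum_{k'}G_{l,l'}(y-k',\cdot)*K_{l'}F(k',\cdot).$$

Apply this identity in the first $M$ variables. The resulting kernel, again denoted $G_{l,l'}$, is a convolution in $t$ of $M$ one-variable kernels. Fix $l'\in\{-1,0,1,2\}^M$, $k'\in\mathbb Z^M$, $t\in\mathbb R$, and the last $n-M$ coordinates of $k$. It suffices to bound

$$\sum_{l\in\{0,1\}^M}\ \sum_{(k,\kappa)\text{ exceptional}}|G_{l,l'}(k-k',\kappa-t)|\tag{15}$$

by $Ce^{-cM}$, where only the first $M$ coordinates of $k$ enter the kernel.

We have $\int v^2=1$, $\int v(x)v(x-1)\,dx\le\frac12$ and $|\tau|\le\frac12$. Integrating the symbols gives $\sum_l|G_{l,l'}|\le(3/4)^M$ everywhere.

Consider first the points with $|(k-k',\kappa-t)|_\infty\le\Delta$. Their values $\kappa+s\cdot k$ lie in an interval of length $CM\Delta$. By (W3), at most $CM\Delta$ zeros are within $\delta$ of this interval. By (G1), each zero accounts for at most one exceptional point. These points contribute at most $CM(15/16)^M$ to (15).

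For the other points, use

$$\Big|\Big(k,\sum_mt_m\Big)\Big|_\infty^N\le M^N\sum_m|(k_m,t_m)|^N.$$

This places the weight on a single one-variable kernel. Summing over $\kappa$ in one factor and integrating in the others bounds the contribution by $C_NM^{N+1}C_0^M\Delta^{-N}$, where $C_0$ is independent of $N$. A sufficiently large fixed $N$ proves (14). In particular, $\mathcal Z(F)$ satisfies the required bound.

*Step 2: smoothing the signs.* With $\varphi$ as in Lemma 4, put $\sigma_R=\sigma*R\varphi(R\,\cdot)$. Then $|\sigma_R|\le C$. At distance more than $\delta$ from the zeros, $|\sigma-\sigma_R|\le C/(R\delta)=C\delta$. By (7) and (14), replacing $\sigma$ by $\sigma_R$ in $\mathcal S(F)$ costs at most $Ce^{-cM}\operatorname{All}(F)$.

Put $U=\sum_{l\in\{0,1\}^n}K_lF$ and

$$Y_r(z)=\sum_ke(rs\cdot k)\,U(k,z-s\cdot k).$$

Poisson summation in $\kappa$ shows that the smoothed sum equals

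$$\sum_{|r|\le3R}\widehat{\sigma_RY_r}(r).$$

By (9), the term $r=0$ equals $B(s)\int\sigma I_sF$. By (W3), the variation of $\sigma_R$ on each unit interval is at most $C$. Integration by parts and (7) therefore bound each other term by $C\|Y_r\|/|r|$.

*Step 3: the nonzero harmonics.* In one variable, consider the symbol $\chi(\tau)\varpi(\eta-\tau/2)B(\eta/\tau)$. On its support, $|\eta-\tau/2|\ge\tau_1\ge|\tau|$, and hence

$$\eta/\tau\in[-1,-\tfrac12]\cup[\tfrac32,2].$$

On the first interval $v(\eta/\tau+1)$ is bounded below, and on the second $v(\eta/\tau-2)$ is bounded below. On $X$-valued functions, the corresponding operator is therefore a sum of $K_{-1}$ and $K_2$, each followed by convolution with a fixed Schwartz function.

Apply this in the $m$th variable to $U^{(m)}=\operatorname{Op}(\varpi(\eta_m-\tau/2))U$. We obtain

$$\sum_k\|U^{(m)}(k,\cdot)\|\le C\sum_{\substack{l_m\in\{-1,2\}\\ l_{m'}\in\{0,1\}\ (m'\ne m)}}N_l(F).$$

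Now $\hat Y_r(\tau)$ is the Fourier series of $k\mapsto\hat U(k,\tau)$ evaluated at $(\tau-r)s$. Since $\varpi$ is periodic, replacing $U$ by $U^{(m)}$ changes $Y_r$ into $\operatorname{Op}(\varpi_{r,m})Y_r$. The index sets in the last display are disjoint for different $m$. Therefore

$$\Big\|\operatorname{Op}\Big(\frac1n\sum_m\varpi_{r,m}\Big)Y_r\Big\|\le\frac Cn\operatorname{Out}(F).$$

By (G2), this averaged symbol is bounded below, and its derivative is bounded. Dividing $\chi$ by it gives a multiplier whose kernel has $L^1$ norm at most $C$. Hence $\|Y_r\|\le Cn^{-1}\operatorname{Out}(F)$. Finally, $\sum_{1\le|r|\le3R}|r|^{-1}\le CM^2$. □

By (11), the right side in Proposition 3 is $o(1)\operatorname{Out}(F)$ as $n\to\infty$, provided that $F$ is supported in a box with $\min_mh_m=O(n^{1/(2+\mu)})$.

### 4.4 Perturbations with Small Leakage

Let $H$ be large and put $q=\lceil H^\mu\rceil$. Fix a smooth probability density supported in $[-\frac12,\frac12]$. Convolve it with $q$ copies of the uniform density on $[-\frac1{2q},\frac1{2q}]$, and call the result $P$. This is the classical construction of cutoffs in [9, Sect. 1.3].

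Then $P$ is a probability density supported in $[-1,1]$, with derivatives bounded uniformly in $q$. For $r\le2$ and every $N$,

$$|\hat P^{(r)}(\zeta)|\le C_N\langle\zeta\rangle^{-N}\times\begin{cases}1,&|\zeta|<q,\\ \pi^{-q},&|\zeta|\ge q.\end{cases}\tag{16}$$

For $h\in[H/4,4H]$ and $g\in\{g_{-1},g_0,g_1\}$, put

$$p(y)=h^{-1}P(y/h),\qquad F_s(y,t)=g(t+s\cdot y)\prod_{m=1}^np(y_m).$$

**Lemma 5** *Let $E=e^{-cH^\mu}$, with $c$ sufficiently small.*

(a) *For every $s\in[0,1)^n$,*

$$\sum_{l\notin\{0,1\}^n}N_l(F_s)\le Cn^2E\,e^{Cn/H^2}B(s).$$

(b) *If $nE\le1$, then $\sum_k\prod_mp(k_m)\ge c$ and*

$$\sum_k\|K_0F_0(k,\cdot)-F_0(k,\cdot)\|+\sum_{l\ne0}N_l(F_0)\le CnE.$$

*Proof* By (6), the function $z\mapsto K_lF_s(k,z-s\cdot k)$ has Fourier transform $\hat g(\tau)\prod_m\mathsf p_{l_m}(k_m,\tau)$. In each coordinate,

$$\mathsf p_l(k,\tau)=\frac1h\int\hat P(\zeta)\,v\Big(s-l+\frac\zeta{h\tau}\Big)e(\zeta k/h)\,d\zeta.$$

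Suprema in $\tau$ will be taken over $\operatorname{supp}\chi$. We use two elementary bounds. For $G\in X$ with $\hat G\in C^1$,

$$\|G\|\le C(\sup|\hat G|+\sup|\hat G'|).\tag{17}$$

Also, two integrations by parts give

$$\sum_k\sup_\tau\Big|\frac1h\int Q(\zeta,\tau)e(\zeta k/h)\,d\zeta\Big|\le C\int\sup_\tau(|Q|+|\partial_\zeta^2Q|)\,d\zeta.\tag{18}$$

By (W1) and the Landau–Kolmogorov inequality on half-lines, $v$ and its first three derivatives are $O(\exp(-c(1-|x|)^{-\gamma}))$ on $(-1,1)$.

Suppose that $|s-l|\ge1$. If $|\zeta|<q$, then $|\zeta/(h\tau)|\le CH^{\mu-1}$, so the factor $v$ and these derivatives are $O(E)$. If $|\zeta|\ge q$, use (16) instead. For each $\zeta$, only $O(\langle\zeta\rangle)$ values of $l$ contribute. Thus (18) gives

$$\sum_{l:\,|s-l|\ge1}\sum_k\big(\sup|\mathsf p_l|+\sup|\partial_\tau\mathsf p_l|\big)\le CE.\tag{19}$$

Poisson summation and (16) also give $\sum_kp(k)=1+O(E)$.

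For $l=0,1$, Taylor's formula gives

$$\mathsf p_l(k,\tau)=v(s-l)p(k)+\frac{v'(s-l)p'(k)}{2\pi\mathrm i\tau}+\mathsf r_l(k,\tau),$$

and $\sum_k\sup|\mathsf r_l|\le Ch^{-2}$ by (18). The first term is nonnegative and the second is purely imaginary. Nonnegativity of $v$ and $p$ implies $v'^2\le Cv$ and $p'^2\le Ch^{-3}p$. With $A=v(s-l)p(k)$, the sum of these two terms therefore has modulus at most

$$(A^2+CAh^{-3})^{1/2}\le A+Ch^{-3}.$$

It vanishes for $|k|>h$. Hence

$$\sum_{l=0,1}\sum_k\sup|\mathsf p_l|\le B(s)+Ch^{-2},\qquad\sum_{l=0,1}\sum_k\sup|\partial_\tau\mathsf p_l|\le C.$$

Multiply these estimates over the coordinates, and use (17), (19) and $B\ge1$. There are $n$ choices for a coordinate with $l_m\notin\{0,1\}$, and $n+1$ choices for the differentiated factor. This proves (a).

For (b), the identity $v(x)^2=1-v(x-1)^2-v(x+1)^2$ shows that $v-1$ and its first three derivatives are $O(\exp(-c|x|^{-\gamma}))$. So, when $s=0$, the function $\mathsf p_0-p$ obeys the same bound as the terms in (19). Expand the product about $\prod p(k_m)$ and use (17). The resulting error is at most $CnE(1+CE)^n$. □

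## 5 The Critical Size of the Mask

**Definition 1** Fix $D$ and the half-sides $h_m$, and let $\Theta_j\subset\Theta$.

- Inpainting *succeeds* on $(\Theta_j)$ if $\|f_j^\star-f_j\|_{1,\Psi}=O(2^{-Nj})$ for every $N$, uniformly over $\theta\in\Theta_j$ and all minimizers in (1).
- Inpainting *fails* on $(\Theta_j)$ if $\|f_j^\star-f_j\|_{1,\Psi}\ge c_D\beta_j$ for all large $j$, all $\theta\in\Theta_j$ and all minimizers.

The norm $\|f_j\|_{1,\Psi}$ lies between two powers of $2^j$. So success implies the rapid decay of the relative error asserted in [1, Theorem 3], and failure excludes it.

In both theorems we assume (W1)–(W3) and (3), and that $w=1$ near the origin. The constants $c,C,D_0$ depend only on the windows, and $D\ge D_0$.

**Theorem 1** *Let $\Theta_j=\{0\}$.*

(i) *If all $h_m\ge1$ and $(h_1\cdots h_{D-1})^{1/(D-1)}\le c(\log D)^{1+1/\gamma}$, then inpainting succeeds.*

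(ii) *If all $h_m\ge C(\log D)^{1+1/\gamma}$, then inpainting fails.*

**Theorem 2** *In each of the following cases there are sets $\Theta_j$, which may depend on the box, with $|\Theta_j|\ge(1-\exp(-D^c))|\Theta|$ for all large $j$.*

(i) *If all $h_m\ge1$ and $(h_1\cdots h_{D-1})^{1/(D-1)}\le cD^{(\gamma+1)/(3\gamma+2)}$, then inpainting succeeds on $(\Theta_j)$.*

(ii) *If all $h_m\ge CD^{(\gamma+1)/(3\gamma+2)}$, then inpainting fails on $(\Theta_j)$.*

Note that $1+1/\gamma=1/\mu$ and $(\gamma+1)/(3\gamma+2)=1/(2+\mu)$.

*Proof of parts (i)* Let $H=c_1(\log n)^{1/\mu}$ for Theorem 1 and $H=c_1n^{1/(2+\mu)}$ for Theorem 2, where $c_1$ is small. Suppose that the geometric mean of the $h_m$ is at most $H$. Since all $h_m\ge1$, at least $n/\log_2(2H)$ coordinates have $h_m\le2H$. The inequality of arithmetic and geometric means gives $\sum h_m^{-2}\ge n/H^2$.

Let $u$ be supported in $\mathcal M_j$, with $\|u\|_{1,\Psi}<\infty$. By Lemma 2 and (3), each $F^i$ with $|i-j|\le1$ is integrable and is supported in the box with half-sides $4h_m$. We apply Proposition 2 with $8H$ in place of $H$. Our aim is to show that

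$$|\mathcal S(F^i)|\le o(1)\operatorname{Out}(F^i),\tag{20}$$

where $o(1)$ tends to zero as $n\to\infty$, independently of $u$ and $j$.

Suppose first that $\theta=0$. By (9), $\mathcal S(F)=\sum_\kappa\sigma(\kappa)I_0F(\kappa)$, so $|\mathcal S(F)|\le C\|I_0F\|$. There are at least $cn/(H\log 2H)$ disjoint edge blocks. For small $c_1$, the factor $e^{CH^\mu}$ is at most $\sqrt n$. Hence (13) gives (20).

Now let $s$ be uniform in $[0,1)^n$. The number of coordinates eligible for an edge block is binomial, with mean at least $cnH^{\mu-1}/\log n$. This exceeds $H$ by a positive power of $n$. By Chernoff's inequality, with probability at least $1-\exp(-n^c)$ there is an edge block and

$$\sum_{s_m\in J}h_m^{-2}\ge\tfrac12|J|\,n/H^2.$$

For small $c_1$, the factor in (12) then tends to zero. If also $s\in\mathcal G$, Proposition 3 and (11) give (20). Let $\Theta_j$ be the set of $\theta$ for which all three $s^i$ have these properties.

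It remains to apply Proposition 1. Put $\sigma_\lambda=\operatorname{sgn}g_\nu(\kappa+s^i\cdot k)$ on $\Lambda_j$, and let $A=\sum_{\Lambda_j^c}|u_\lambda|$. The shears with $|l|_\infty\le L_i/8$ belong to the frame, so (5) and (7) apply to them. For the other shears, $N_l(F^i)\le C_D2^{C_Dj}\|u\|_{L^1}$, and their weights $\rho_l$ have sum $\varepsilon_j$ by (3). Thus

$$\sum_{|i-j|\le1}\operatorname{Out}(F^i)\le CA+\varepsilon_j\|u\|_{1,\Psi},$$

with $C$ independent of $D$. For $D\ge D_0$, (20) and (11) now give

$$\Big|\sum_{\Lambda_j}\sigma_\lambda u_\lambda\Big|\le\tfrac12A+\varepsilon_j\|u\|_{1,\Psi},\qquad\sum_{\Lambda_j}|u_\lambda|\le C_DA+\varepsilon_j\|u\|_{1,\Psi}.$$

The second inequality implies $A\ge c_D\|u\|_{1,\Psi}$ for large $j$. Together with Lemmas 2 and 3, this proves (2) with $\eta$ independent of $j$ and $\theta$.

Finally, $\sigma_\lambda c^\circ_\lambda=|c^\circ_\lambda|$, so $|c_\lambda|-\sigma_\lambda\operatorname{Re}c_\lambda\le2|c_\lambda-c^\circ_\lambda|$. By Lemma 3, the error bound in Proposition 1 is $\varepsilon_j$. □

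*Proof of parts (ii)* Let $H=C_3(\log n)^{1/\mu}$ for Theorem 1 and $H=C_3n^{1/(2+\mu)}$ for Theorem 2, where $C_3$ is large. Suppose that all $h_m\ge H$. With $P$ from Section 4.4, put

$$u_j(x)=4^j\check\omega\big(4^j(x_D+\theta\cdot x')\big)\prod_{m=1}^nP(a_jx_m/H).$$

This function is supported in $\mathcal M_j$. By (3) it satisfies the hypothesis of Lemma 2(b), and its regular coefficients vanish for $|i-j|\ge2$. At scale $i=j+\nu$ we have

$$F^i=\beta_ih^nF_{s^i},\qquad h=Ha_i/a_j,\qquad g=g_\nu.$$

Only finitely many pairs $(\nu,h)$ occur. For each pair, and for $\epsilon>0$, define

$$\mathcal D(s,\epsilon)=\frac1{\epsilon h^n}\sum_{l,k,\kappa}\Big(\big|V(s-l)g(\kappa+s\cdot k)-\epsilon h^nK_lF_s(k,\kappa)\big|-\big|V(s-l)g(\kappa+s\cdot k)\big|\Big).$$

Consider first $s=0$, and take $\epsilon$ so small that $\epsilon h^n\prod p\le1$ everywhere. Lemma 5(b) and (7) give

$$\mathcal D(0,\epsilon)\le-c\|g\|+CnE\le-c$$

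when $C_3$ and $n$ are large.

Next let $s\in\mathcal G$. Then $V(s-l)>0$ exactly when $l\in\{0,1\}^n$. By dominated convergence,

$$\lim_{\epsilon\downarrow0}\mathcal D(s,\epsilon)=-\mathcal S(F_s)+\mathcal Z(F_s)+\sum_{l\notin\{0,1\}^n}\sum_{k,\kappa}|K_lF_s(k,\kappa)|.$$

Since $I_sF_s=g$, Proposition 3, (11) and Lemma 5(a) bound this limit by

$$B(s)\Big(-\|g\|+Cn^2\exp\big(Cn/H^2-cH^\mu\big)\Big).$$

For large $C_3$ and $n$, this is at most $-\frac12\|g\|$. By Egorov's theorem, we may remove a set of measure $e^{-n}$ from $\mathcal G$ and choose one $\epsilon>0$ such that $\mathcal D(s,\epsilon)\le-c$ on the remainder, for all pairs $(\nu,h)$. Let $\Theta_j$ consist of those $\theta$ for which all three $s^i$ lie in this remainder.

In both cases we compare $f_j-\epsilon u_j$ with $f_j$, one coefficient at a time. The residual elements contribute $\varepsilon_j$. On a regular element outside $\Lambda_j$, the change in modulus is at most $\epsilon|\langle u_j,\psi_\lambda\rangle|$, which is the corresponding term of $\epsilon\beta_ih^n\mathcal D$. The terms of $\mathcal D$ that do not correspond to frame elements are nonnegative. On $\Lambda_j$, replacing $c_\lambda$ by $c^\circ_\lambda$ costs at most

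$$2\min\big(|c_\lambda-c^\circ_\lambda|,\ \epsilon|\langle u_j,\psi_\lambda\rangle|\big),$$

and these costs have sum $\varepsilon_j$ by Lemma 3. Hence

$$\|f_j-\epsilon u_j\|_{1,\Psi}\le\|f_j\|_{1,\Psi}-c_D\beta_j+\varepsilon_j.$$

The function $f_j-\epsilon u_j$ is feasible in (1), and $\varepsilon_j=o(\beta_j)$. Every minimizer therefore satisfies

$$\|f_j^\star-f_j\|_{1,\Psi}\ge\|f_j\|_{1,\Psi}-\|f_j^\star\|_{1,\Psi}\ge\tfrac12c_D\beta_j$$

for large $j$. □

The exceptional slopes in Theorem 2 vary with the scale. For the classical choice $\alpha_j=1$, membership in $\Theta_j$ depends only on $2^{j-1}\theta$ modulo $\mathbb Z^n$. The ergodic theorem then shows that, for almost every fixed hyperplane with slope in $\Theta$, the exceptional scales have density at most $\exp(-D^c)$.

The theorems locate the loss of asymptotically perfect recovery up to constants independent of $D$. They do not determine these constants or $D_0$. The lower bound $c_D$ may be small, so we do not claim that the singularity is erased just above the threshold.
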